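# Calibration Bounds Are Computationally Tight for Online Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-to-Defer (L2D) systems are trained on a convex surrogate, and their guarantees come from passing surrogate regret through a calibration function $\Gamma$. For linear scores with zero minimizability gap and $\Gamma(t)=Ct^\alpha$, this argument gives bandit regret $T^{2/(2+\alpha)}$. An exponential-time learner attains $\widetilde O(\sqrt T)$ for every $\alpha$. Assuming that random noisy XOR is hard, we prove that the slower rate is optimal for polynomial-time learners. The lower bound holds for every concave $\Gamma$, for a dense set of $\Gamma$-calibrated Fenchel–Young losses, and in dimension $T^{o(1)}$. Matching bounds hold with full information and in batch classification. Over smooth surrogates, the optimal polynomial-time rates are $T^{4/5}$ with bandit feedback, $T^{3/4}$ with full information, and $\varepsilon^{-4}$ samples in batch. Individual losses can be easier: for cross-entropy we give a polynomial-time algorithm with $\widetilde O(\sqrt T)$ true regret under varying experts.

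## 1 INTRODUCTION

An L2D system decides, for each input, whether to predict a label or to consult an expert. Its loss is discrete, so it is trained on a convex surrogate. A calibration function $\Gamma$ then converts excess surrogate risk into excess deferral risk (Mozannar and Sontag, 2020).

Dang et al. (2026) carried this method to streams with bandit feedback and varying experts. Under linear calibration and zero minimizability gap, they obtain true regret $O(T^{2/3})$. They reach $O(\sqrt T)$ only when one action carries almost all of the score mass. For surrogates with square-root calibration, their transfer theorem and the same gradient method give $O(T^{4/5})$.

These rates are not statistical limits: exponential weights over a net achieves $\widetilde O(\sqrt T)$ under the same assumptions. One might therefore expect a better efficient algorithm to remove the dependence on $\Gamma$. We show that in general it cannot. The table gives the optimal polynomial-time rates in the worst case over each class of surrogates. It suppresses logarithms and polynomial factors in the dimension and norm.

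| Surrogate class | Batch excess risk | Full-information regret | Bandit regret |
|---|---|---|---|
| $\Gamma(t)=Ct^\alpha$ | $T^{-\alpha/2}$ | $T^{1-\alpha/2}$ | $T^{2/(2+\alpha)}$ |
| Linearly calibrated | $T^{-1/2}$ | $T^{1/2}$ | $T^{2/3}$ |
| Smooth | $T^{-1/4}$ | $T^{3/4}$ | $T^{4/5}$ |
| *Attainable in exponential time* | $T^{-1/2}$ | $T^{1/2}$ | $T^{1/2}$ |

We make three contributions. (**i**) Under the noisy XOR assumption, we prove a converse to the calibration transfer. It covers every concave $\Gamma$, all three feedback models, and all polynomial-size learners, proper or not. (**ii**) We show that hard surrogates are dense and, along a sequence of horizons, typical in the sense of Baire. This holds both among $\Gamma$-calibrated losses and among smooth ones. (**iii**) We give an efficient $\widetilde O(\sqrt T)$ algorithm for cross-entropy, with no concentration condition. An arbitrarily small change to that loss can thus move the polynomial-time regret from $\sqrt T$ to $T^{4/5}$.

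## 2 RELATED WORK

**Learning-to-Defer.** The batch problem goes back to Madras et al. (2018) and Mozannar and Sontag (2020). We use the online protocol of Dang et al. (2026). Later online models add correction of expert answers (Montreuil et al., 2026) and congestion (Saketos et al., 2026).

**Calibration.** Transfer inequalities originate with Zhang (2004) and Bartlett et al. (2006). Awasthi et al. (2022) give $\mathcal H$-consistency versions. Osokin et al. (2017) combine calibration with stochastic gradient descent and read the resulting upper bound as a measure of tractability. Our theorem supplies a converse to that reading.

Frongillo and Waggoner (2021) and Mao et al. (2024) show that broad families of smooth losses have square-root transfer at best. Cao et al. (2025) and Mohri and Zhong (2026) construct smooth losses with linear transfer. The lower bounds in this line concern the transfer inequality. They do not restrict what another algorithm can achieve on the same data. We know of no earlier lower bound for all efficient learners in terms of $\Gamma$.

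**Online Learning.** Standard bandit multiclass bounds compare mistakes with a comparator's *surrogate* loss (Kakade et al., 2008; Foster et al., 2018; van der Hoeven, 2020). With noisy labels, this does not give sublinear true regret. Foster and Krishnamurthy (2018) obtain efficient $\sqrt{dT}$-type regret for the constrained hinge under realizability, using the form of that loss. Foster and Rakhlin (2020) obtain $T^{3/4}$ when each action follows its own scalar generalized linear model. Our smooth models couple the actions and are harder.

**Computational Lower Bounds.** Learning halfspaces is conditionally hard under agnostic noise (Daniely, 2016) and Massart noise (Diakonikolas et al., 2022). Those results exclude every polynomial rate, so their instances cannot satisfy our assumptions with $\Gamma(t)=Ct^\alpha$. For random classification noise, Diakonikolas et al. (2023) separate $\varepsilon^{-1}$ from $\varepsilon^{-2}$ samples for statistical-query and low-degree algorithms.

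Our reduction borrows three ideas. Lifting XOR instances by low-degree features is due to Daniely (2016). Leaking a cryptographic secret at a low rate is due to Decatur et al. (1999) and Servedio (2000). Making the informative action costly is standard in partial monitoring (Cesa-Bianchi et al., 2006). The new step is to make such an instance exactly well specified for a calibrated convex loss, with a leak as weak as $\Gamma$ permits.

## 3 PRELIMINARIES

**Fenchel–Young Surrogates.** Let $\mathcal P$ be the probability simplex in $\mathbb R^N$, with vertices $e_1,\dots,e_N$. A *regularizer* is a continuous convex function $\Omega:\mathcal P\to\mathbb R$ that is invariant under permutations of coordinates. Its loss (Blondel et al., 2020) is
$$
\Phi_\Omega(u,a)=\Omega^*(u)+\Omega(e_a)-u_a,\qquad \Omega^*(u)=\max_{p\in\mathcal P}\{\langle p,u\rangle-\Omega(p)\}.
$$
This loss is nonnegative, convex and $\sqrt2$-Lipschitz in $u$. It is unchanged when the scores are centered. Negative entropy gives cross-entropy, and $\frac12\|p\|^2$ gives the sparsemax loss.

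The conditional excess risk of $u$ under $p$ is
$$
D_\Omega(p,u)=\Omega^*(u)+\Omega(p)-\langle p,u\rangle .
$$
It vanishes exactly when $u\in\partial\Omega(p)$. We equip regularizers with the supremum norm, which controls the losses: $|\Phi_\Omega-\Phi_{\Omega'}|\le2\|\Omega-\Omega'\|_\infty$.

**Calibration.** Let $\Gamma$ be a concave increasing bijection of $[0,\infty)$. Write $\psi=\Gamma^{-1}$, and let $\psi'$ be its right derivative.

**Definition 3.1 (Surrogate Classes).** The class $\mathfrak S_\Gamma$ consists of the regularizers satisfying
$$
\max_a p_a-p_b\le\Gamma(D_\Omega(p,u))\qquad\text{for all }p,\ u\text{ and }b\in\arg\max_a u_a .
$$
The class $\mathfrak T_\beta$ consists of the $\beta$-strongly convex regularizers. Equivalently, their losses have $1/\beta$-Lipschitz gradients. For $\mathfrak T_\beta$ we always take $\Gamma(t)=2\sqrt{t/\beta}$.

Given $p$ and $b$, let $w$ solve $w=p_b+\sum_{a\ne b}(p_a-w)_+$. Define $p^{(b)}\in\mathcal P$ by $p^{(b)}_b=w$ and $p^{(b)}_a=\min\{p_a,w\}$ for $a\ne b$. The next lemma is a symmetric form of calibration formulas such as those of Nowak-Vila et al. (2019). Appendix A proves it.

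**Lemma 3.2.** *A regularizer belongs to $\mathfrak S_\Gamma$ if and only if*
$$
\Omega(p)\ge\Omega(p^{(b)})+\psi\big(\max_a p_a-p_b\big)\qquad\text{for all }p,b. \tag{1}
$$
*In that case its restriction to every face of $\mathcal P$ is also $\Gamma$-calibrated. Both classes are nonempty, closed, and stable under adding a regularizer. Moreover $\mathfrak T_\beta\subseteq\mathfrak S_\Gamma$.*

**Hardness Assumption.** A *noisy $k$-XOR sample* for $\sigma\in\{\pm1\}^m$ is a pair $(I,\xi)$. Here $I$ is a uniform $k$-subset of $[m]$, and $\xi$ is $\prod_{i\in I}\sigma_i$ flipped with probability $\eta$.

**Assumption 3.3 (Noisy XOR).** There are constants $c>0$ and $\eta\in(0,1/2)$ such that the following holds for every sufficiently large fixed $k$. For uniform $\sigma$, circuits of size $\mathrm{poly}(m)$ have advantage $o(1)$ in distinguishing $\lfloor m^{ck}\rfloor$ independent samples from samples with independent uniform signs.

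This is a form of the sparse parity-with-noise assumption (Alekhnovich, 2003; Applebaum et al., 2010). Known polynomial-time algorithms need about $m^{k/2}$ samples. Statistical-query and sum-of-squares lower bounds support that threshold (Feldman et al., 2015; Kothari et al., 2017). The easy instances of Błasiok et al. (2026) use specially constructed hypergraphs, whereas ours are uniformly random.

## 4 THE ONLINE LEARNING-TO-DEFER SETTING

### 4.1 Problem Formulation

There are $n\ge2$ labels and $n_e$ experts, giving $N=n+n_e$ actions. At round $t$, the learner sees $x_t\in\mathbb R^d$ with $\|x_t\|\le1$ and a set $A_t$ of available experts. These are fixed in advance or drawn i.i.d. The learner selects a label or an available expert, denoted $a_t$.

Label $y$ has reward $r_{t,y}=\mathbf 1\{y_t=y\}$. Expert $j$ has reward $r_{t,n+j}=1-c_{t,j}$, where its cost $c_{t,j}\in[0,1]$ may be random. Given the inputs, reward vectors are independent across rounds, with means $s_t$.

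We consider three feedback models. A **bandit** learner sees only $r_{t,a_t}$. A **full-information** learner sees $r_t$. A **batch** learner receives $T$ i.i.d. examples with full reward vectors and then acts on a fresh input. Taking $n_e=0$ gives multiclass classification.

### 4.2 Loss Formulation

The surrogate deferral loss is $\sum_a r_{t,a}\Phi_\Omega(Wx_t,a)$, where $\|W\|_F\le B$ and $B\ge1$. Sums and maxima range over available actions, and $\Omega$ is restricted to the corresponding face.

Put $S_t=\sum_a s_{t,a}\in[1,N]$ and $p_t=s_t/S_t$. The *minimizability gap* is
$$
\mathcal M=\min_{\|W\|_F\le B}\ \mathbb E\sum_{t=1}^T S_t\,D_\Omega(p_t,Wx_t).
$$
This compares $W$ with unrestricted pointwise optima. Hence $\mathcal M=0$ implies zero gap in the class-relative sense of Dang et al. (2026).

For smooth losses, $\mathcal M=0$ says that $p_t=\nabla\Omega^*(Wx_t)$. This is a well-specified multiclass generalized linear model with a known Lipschitz link (Kakade et al., 2011; Agarwal et al., 2014).

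### 4.3 Regret Formulation

The true regret is
$$
R(T)=\mathbb E\sum_{t=1}^T\Big(\max_a s_{t,a}-s_{t,a_t}\Big).
$$
When $\mathcal M=0$, calibration makes a linear router optimal on every round. Then $R(T)$ is also the regret against the best linear router. In the batch model, $R(T)$ denotes $T$ times the expected excess risk.

A learner has *size* $L$ if its whole interaction is implemented by a randomized circuit with $L$ gates. The circuit may depend arbitrarily on $\Omega,T,d$ and $B$.

## 5 RATES OBTAINED FROM CALIBRATION

Define $M=T$ in the full-information and batch models. In the bandit model, let $M$ be the unique solution of $M=T\,\Gamma(M^{-1/2})$. There $M\to\infty$ and $M/T\to0$ as $T\to\infty$. In each model, the *transfer rate* is
$$
\mathfrak r(T)=T\,\Gamma(M^{-1/2}).
$$

The next two bounds are baselines, proved in Appendix B. The first follows the argument of Dang et al. (2026). The second applies EXP4 (Auer et al., 2002).

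**Proposition 5.1 (Efficient Transfer).** *For $\Omega\in\mathfrak S_\Gamma$, projected gradient descent, with uniform exploration in the bandit model, achieves*
$$
R(T)\le(1+\sqrt2BN^2)\,\mathfrak r(T)+NT\,\Gamma(\mathcal M/T).
$$

Each round uses $O(Nd)$ operations and one subgradient of $\Omega^*$. For fixed $N$, sufficiently accurate subgradients can be stored in a table of size $\mathrm{poly}(B,T)$. The learner therefore has polynomial size for every $\Omega$.

**Proposition 5.2 (Unbounded Computation).** *For $\Omega\in\mathfrak S_\Gamma$ and $\mathcal M=0$, some learner achieves, in each model,*
$$
R(T)\le N+N\sqrt{2dT\log\big(1+4B/\psi(1/T)\big)} .
$$

## 6 REGRET BOUNDS FOR EFFICIENT LEARNERS

### 6.1 The transfer rate is optimal

Fix $n\ge2$ and $n_e\ne1$ with $N\ge4$. Two labels with two experts qualify, as do four labels with no expert.

**Definition 6.1 (Hard Surrogate).** A regularizer is *$(T,j)$-hard* if the following holds in each of the three models, for some $d=B\le T^{1/j}$. Every learner of size at most $T^j$ has
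$$
R(T)\ge\mathfrak r(T)/\log^5T
$$
on some i.i.d. instance with $\mathcal M=0$ and all experts available.

**Theorem 6.2 (Converse to the $\Gamma$-Transfer).** *Suppose that Assumption 3.3 holds. Let $\mathfrak C$ be any class $\mathfrak S_\Gamma$ or $\mathfrak T_\beta$.*

1. *There is a dense set of $\Omega\in\mathfrak C$ such that, for every $j$, the regularizer $\Omega$ is $(T,j)$-hard for all sufficiently large $T$.*
2. *There is a dense $G_\delta$ set of $\Omega\in\mathfrak C$ such that, for every $j$, the regularizer $\Omega$ is $(T,j)$-hard for infinitely many $T$.*

In both parts the surrogate is fixed, known to the learner, and independent of $T$.

**Corollary 6.3 (Optimal Exponents).** *Let $\Gamma(t)=Ct^\alpha$ with $0<\alpha\le1$, and take $\Omega$ from either part of Theorem 6.2. Consider the exponents $\chi$ for which polynomial-size learners guarantee $R(T)\le\mathrm{poly}(d,B)\,T^\chi$ on all zero-gap instances. Their infimum is $2/(2+\alpha)$ in the bandit model and $1-\alpha/2$ in the other two. For $\mathfrak T_\beta$, these values are $4/5$ and $3/4$.*

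*Proof.* These are the exponents of $\mathfrak r(T)$, so Proposition 5.1 attains them. On the instances of Definition 6.1, a fixed polynomial in $d$ and $B$ is $T^{O(1/j)}$. Taking $j$ large excludes every smaller exponent. ∎

Appendix C proves Theorem 6.2. The idea is as follows. Two good actions have mean rewards that differ by order $\Delta$. A hidden linear score determines which is better, but their observed rewards are pseudorandom.

A well-specified convex loss must reveal the hidden score somewhere, because its subgradient map is monotone. We make it appear only in the rewards of two inferior actions. Calibration forces the scores of the good actions to differ by about $\psi(\Delta)/\Delta$. The resulting violation of monotonicity is only about $\psi(\Delta)$, so a signal of that size in the inferior actions repairs it.

Detecting this signal takes about $\psi(\Delta)^{-2}$ observations. An efficient learner must collect them or lose order $\Delta$ per round. Balancing these two costs gives $\mathfrak r(T)$.

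### 6.2 Cross-entropy admits a faster algorithm

Negative entropy belongs to $\mathfrak T_1$, so hard smooth losses lie arbitrarily close to cross-entropy. Cross-entropy itself is easier. Conditioned on a success, the sampled action follows a softmax law with known offsets, as in the sampling of alternatives of McFadden (1978). We combine this likelihood with inverse-gap exploration (Abe and Long, 1999; Foster and Rakhlin, 2020).

**Algorithm 1: Exploration with a Success-Conditioned Posterior**

*Input:* $\zeta>0$. Let $\mu_1$ be uniform on $\{\|W\|_F\le B\}$. For $t=1,\dots,T$:

1. Average $100N^2T^2$ independent draws from $\mu_t$ to obtain $\overline W$. Set $\bar u=\overline Wx_t$, and let $b$ be an available action maximizing $\bar u$.
2. For available $a\ne b$, set $\rho_a=\exp((\bar u_a-\bar u_b)/2)$ and $q_a=1/(N+\zeta(1-\rho_a))$. Give $b$ the remaining probability.
3. Play $a_t\sim q$ and draw $o_t\sim\mathrm{Bernoulli}(r_{t,a_t})$.
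4. With $\pi_t^W(a)\propto q_a\exp((Wx_t)_a)$, update $\mu_{t+1}(dW)\propto\pi_t^W(a_t)^{o_t/2}\mu_t(dW)$.

Every $\mu_t$ is log-concave, so the algorithm runs in time $\mathrm{poly}(N,d,B,T)$ by log-concave sampling (Lovász and Vempala, 2007).

**Theorem 6.4 (Cross-Entropy Regret).** *Suppose that $\mathcal M=0$ for cross-entropy, and set $\zeta=\sqrt{T/(Nd\log(2BT))}$. For arbitrary input and availability sequences, Algorithm 1 has bandit regret*
$$
R(T)=O\big(N^{3/2}\sqrt{dT\log(2BT)}\big).
$$

This theorem is unconditional. Appendix D gives the proof.

## 7 CONCLUSION

With zero minimizability gap, the calibration function costs an unrestricted learner only a logarithmic factor. Under the noisy XOR assumption, it determines the worst-case polynomial-time rate. In particular, linear calibration and zero gap alone cannot yield an efficient exponent below $2/3$, and smoothness and zero gap cannot yield one below $4/5$. A faster algorithm must use more about its loss, as Algorithm 1 does. Our hard losses are constructed by perturbation and use at least four actions. Determining the polynomial-time rate of each individual surrogate remains open.

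## A Proof of the calibration criterion (Lemma 3.2)

If $b$ maximizes $p$, then $p^{(b)}=p$. Otherwise $p^{(b)}$ is obtained by averaging $p$ over $H=\{b\}\cup\{a:p_a>w\}$, a set containing every maximizer of $p$. Averaging coordinates cannot increase a regularizer. Hence adding a regularizer preserves (1).

**Sufficiency.** Assume (1) and work on any face, with $b\in\arg\max u$. The point $p^{(b)}$ stays in that face. It is obtained by moving mass to $b$, so $\langle p^{(b)},u\rangle\ge\langle p,u\rangle$. Using $p^{(b)}$ in the definition of $\Omega^*$ gives $D_\Omega(p,u)\ge\Omega(p)-\Omega(p^{(b)})$. Calibration follows.

**Necessity.** Let $p$ have positive coordinates. Choose $u\in\partial\Omega(p^{(b)})$ and average it over the permutations fixing $p^{(b)}$. Then $u$ is constant on tied coordinates of $p^{(b)}$, and in particular on $H$.

Comparing $p^{(b)}$ with its transpositions gives $(u_b-u_a)(p^{(b)}_b-p^{(b)}_a)\ge0$. Hence $b\in\arg\max u$. Also $\langle p-p^{(b)},u\rangle=0$, so $D_\Omega(p,u)=\Omega(p)-\Omega(p^{(b)})$. Calibration now gives (1), and continuity extends it to all $p$.

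**The classes.** Condition (1) and strong convexity are preserved by uniform limits. Let $a$ maximize $p$, let $p_b<p_a$, and let $p'$ average coordinates $a$ and $b$. Passing from $p$ to $p'$ lowers $\sum_{i<i'}\psi(|p_i-p_{i'}|)$ by at least $\psi(p_a-p_b)$. It lowers $\frac\beta2\|p\|^2$ by $\frac\beta4(p_a-p_b)^2$. Since $p^{(b)}$ is a further averaging of $p'$, both functions satisfy (1) with their respective $\psi$. This proves the remaining claims. ∎

## B Proofs of the upper bounds (Propositions 5.1 and 5.2)

**Proposition 5.1.** In the bandit model we may assume $M\le T$. With probability $\gamma=M/T$, play a uniform available action. Otherwise play a maximizer of $u_t=W_tx_t$. Let $q_t$ be the resulting distribution, take $\widehat p_t\in\partial\Omega^*(u_t)$, and set
$$
\widehat G_t=\frac{r_{t,a_t}}{q_t(a_t)}(\widehat p_t-e_{a_t})x_t^\top .
$$
This is an unbiased subgradient of $W\mapsto S_tD_\Omega(p_t,Wx_t)$, with second moment at most $2N^2/\gamma$. Projected gradient descent from $0$, with the optimal constant step size, gives
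$$
\mathbb E\sum_tS_tD_\Omega(p_t,u_t)\le\mathcal M+BN\sqrt{2T/\gamma}.
$$
Calibration, Jensen's inequality and $1\le S_t\le N$ yield
$$
R(T)\le M+NT\,\Gamma\big(\mathcal M/T+\sqrt2BN\,M^{-1/2}\big).
$$
Now use subadditivity of $\Gamma$ and $\Gamma(Ct)\le C\,\Gamma(t)$ for $C\ge1$.

With full information, the observed subgradient has norm at most $\sqrt2N$ and no exploration is needed. In batch, output a uniformly chosen iterate. ∎

**Proposition 5.2.** Take a $\psi(1/T)/2$-net $\Pi$ of the parameter ball, with $|\Pi|\le(1+4B/\psi(1/T))^{Nd}$. The function $D_\Omega(p,\cdot)$ is $\sqrt2$-Lipschitz. The greedy router of some net point therefore loses at most $N/T$ per round.

EXP4 without forced exploration plays only recommended actions and has regret at most $\sqrt{2TN\log|\Pi|}$ against $\Pi$ (Lattimore and Szepesvári, 2020, Theorem 18.1). The same learner works with full information. In batch, use its policy from a uniformly chosen round. ∎

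## C Proof of the converse (Theorem 6.2)

Define $p^0\in\mathcal P$ by $p^0_a=(N+\min\{a,N-1\})/Z$, where $Z$ normalizes. Its coordinates increase in steps of $1/Z$, except that the last two are equal. Put
$$
\mathbf e=e_N-e_{N-1},\qquad\mathbf f=e_2-e_1 .
$$
These vectors have disjoint supports. The *swap* is the transposition of coordinates $N-1$ and $N$.

Let $V\subset\mathcal P$ be the open ball of radius $1/(4Z)$ about $p^0$. On $V$,
$$
p_1<\dots<p_{N-2}<\min\{p_{N-1},p_N\}, \tag{2}
$$
with each difference at least $1/(2Z)$. The swap preserves $V$, and distinct permuted copies of $V$ are disjoint. When $\mathfrak C=\mathfrak S_\Gamma$, we set $\beta=0$.

### C.1 Flattening a regularizer near a tie

**Lemma C.1.** *There is a dense set of $\Omega_1\in\mathfrak C$ with the following property. For some $u^0$ and all sufficiently small $\theta$ and $\delta\ne0$,*
$$
u^0+\operatorname{sgn}(\delta)\,\psi'(2|\delta|)\,\mathbf e+\beta\theta\,\mathbf f\ \in\ \partial\Omega_1(p^0+\delta\mathbf e+\theta\mathbf f). \tag{3}
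$$

*Proof.* Let $\Omega\in\mathfrak S_\Gamma$. For small $\nu>0$, set $\widetilde\Omega=(1+\nu)\Omega+\nu\|p\|^2$. It satisfies (1) with $(1+\nu)\psi$ in place of $\psi$.

Take a swap-invariant supporting plane of $\Omega$ at $p^0$. On $V$, apply (1) with $b$ the smaller of the last two coordinates, so that $p^{(b)}$ averages those two. This gives a swap-invariant affine function $F$ with
$$
\widetilde\Omega(p)\ge F(p)+\psi(|p_N-p_{N-1}|)+\nu\|p-p^0\|^2\quad\text{on }V,
$$
with equality at $p^0$.

For small $h>0$, define on $V$
$$
\Omega_1(p)=\max\big\{\widetilde\Omega(p),\ F(p)+\psi(|p_N-p_{N-1}|)+h\big\}.
$$
Extend this by symmetry to the copies of $V$, and put $\Omega_1=\widetilde\Omega$ elsewhere.

The second entry can be larger only within distance $\sqrt{h/\nu}$ of $p^0$. Thus $\Omega_1$ is locally convex, and hence is a regularizer. Also $0\le\Omega_1-\widetilde\Omega\le h$. The second entry is larger in a neighborhood of $p^0$, which gives (3).

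It remains to check (1). Write $p'=p^{(b)}$ and $t=\max_ap_a-p_b$. The claim is immediate if $t=0$ or $\Omega_1(p')=\widetilde\Omega(p')$. Otherwise, after a permutation, $\|p'-p^0\|<\sqrt{h/\nu}$. By (2), the averaged coordinates are exactly the last two, so $p=p'\pm\frac t2\mathbf e$. There are two cases.

- If $\nu\psi(t)\ge h$, then $\Omega_1(p)\ge\widetilde\Omega(p')+(1+\nu)\psi(t)\ge\Omega_1(p')+\psi(t)$.
- Otherwise $t<\Gamma(h/\nu)$, so $p\in V$ when $h$ is small. Then $\Omega_1(p)\ge F(p)+\psi(t)+h=\Omega_1(p')+\psi(t)$.

Letting $\nu$ and then $h$ be small proves density in $\mathfrak S_\Gamma$.

For $\mathfrak T_\beta$, apply the construction with $\psi$ replaced by $0$ to $\Omega-\frac\beta2\|p\|^2$, and then add $\frac\beta2\|p\|^2$ back. Near $p^0$, the result is affine plus $\frac\beta2\|p-p^0\|^2$. Since $\psi'(2|\delta|)=\beta|\delta|$ for this class, (3) holds. ∎

### C.2 Construction of the hard regularizer

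**Lemma C.2.** *For every $k\ge16$, there is a polynomial $P_k$ of degree at most $K=\lceil k^{3/4}\rceil$ with the following properties on $\{0,\dots,k\}$:*

- *$P_k(0)>0$, and $P_k(z)<0$ for $z\ge1$;*
- *$1<|P_k(z)|\le1+4/\sqrt k\le2$;*
- *$|P_k(z)-P_k(z')|\ge k^{-5}$ whenever $z\ne z'$.*

*Proof.* Let $\mathsf T_K$ be the Chebyshev polynomial. Put $\omega=k^{-1/2}$ and
$$
Q(z)=\frac{\mathsf T_K(1+2(1-z)/k)}{\mathsf T_K(1+2/k)} .
$$
Then $Q(0)=1$. Since $\mathsf T_K(1+y)\ge1+K^2y$ for $y\ge0$, we have $|Q|\le\omega/2$ on $[1,k]$.

For every $y\in[0,k^{-2}]$, the polynomial $(1+2\omega)(2Q(z)-1)+yz$ has the first two properties. Each pair $z\ne z'$ violates the third for a set of $y$ of length at most $2k^{-5}$. The total length is at most $k(k+1)k^{-5}<k^{-2}$, so some $y$ works. ∎

For even $k$, define
$$
g_k(z)=(-1)^z(1-2z/k),\qquad\bar g_k=1-1/k .
$$
Then $g_k(0)-\bar g_k=1/k$, while $-2\le g_k(z)-\bar g_k\le-1/k$ for $1\le z\le k$. Thus $g_k-\bar g_k$ and $P_k$ have the same sign. Put $\lambda=1-2\eta$.

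**Scales.** Fix $\Omega_1$ from Lemma C.1 and $\epsilon\in(0,1)$. Choose a large even $k_0$, and then a large $\ell_0\ge32$. For $\ell\ge\ell_0$, let $k_\ell=k_0+2v$, where $2^v$ is the largest power of two dividing $\ell$. Every even $k\ge k_0$ then occurs along an arithmetic progression of $\ell$, and $k_\ell=O(\log\ell)$. Set
$$
\Delta_\ell=2^{-\ell},\qquad\kappa_\ell=\psi'(4\Delta_\ell),\qquad\tau_\ell=9\,\ell^3k_\ell^{10}\kappa_\ell\Delta_\ell .
$$

**Points.** For an index $i=(\ell,z)$ with $0\le z\le k_\ell$, write $P_i=P_{k_\ell}(z)$ and define
$$
\delta_i=\lambda\Delta_\ell\big(g_{k_\ell}(z)-\bar g_{k_\ell}\big),\qquad\theta_i=\frac1\ell+\tau_\ell P_i,\qquad p^i=p^0+\delta_i\mathbf e+\theta_i\mathbf f .
$$
Also put
$$
a_i=\kappa_\ell P_i-\operatorname{sgn}(\delta_i)\,\psi'(2|\delta_i|).
$$
Since $|\delta_i|\le2\Delta_\ell$ and $|P_i|>1$, the number $a_i$ is nonzero and has the sign of $\delta_i$. It satisfies
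$$
|a_i|\le2\kappa_\ell,\qquad|a_i|\le(1+4/\sqrt{k_0})\,\psi'(4\Delta_{\ell_0})-\psi'(0).
$$
The function $\psi'$ is right-continuous. We can therefore choose $k_0$ and $\ell_0$ so that every $p^i$ lies in $V$, (3) applies there, and
$$
|a_i|\le\frac\epsilon{4Z},\qquad\frac1\ell+\frac2{\ell^3}\le\frac\epsilon{4Z},\qquad4\tau_\ell^2+4\Delta_\ell\le\frac1{64\ell^4}. \tag{4}
$$

**Affine pieces.** Define the affine functions
$$
L_i(\theta)=\theta^2-\Big(\theta-\frac1\ell\Big)^2+\frac1{\ell^3}\Big[2P_i\Big(\theta-\frac1\ell\Big)-\tau_\ell P_i^2\Big],
$$
$$
F_i(p)=\epsilon\langle p^0,p\rangle+a_i\langle\mathbf e,p\rangle+L_i\big(\tfrac12\langle\mathbf f,p-p^0\rangle\big).
$$

**Lemma C.3.** *For every index $i'$, there is $\iota_{i'}>0$ such that*
$$
F_i(p^i)\ge F_{i'}(\pi p^i)+2\iota_{i'}
$$
*for all indices $i$ and permutations $\pi$ with $(i,\pi)\ne(i',\mathrm{id})$.*

*Proof.* Write $i=(\ell,z)$ and $i'=(\ell',z')$. The gradient of $F_{i'}$ is
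$$
\epsilon p^0+a_{i'}\mathbf e+(1/\ell'+P_{i'}/\ell'^3)\,\mathbf f .
$$
By (4), its coordinates are ordered as in (2). By the rearrangement inequality, $F_{i'}(\pi p^i)$ is maximized at the identity or the swap. Therefore
$$
F_i(p^i)-F_{i'}(\pi p^i)\ge L_i(\theta_i)-L_{i'}(\theta_i)-2|a_{i'}\delta_i|. \tag{5}
$$

*Case $i=i'$.* The gradient and $p^i$ have distinct coordinates in the same order, because $a_i\delta_i>0$. Each of the finitely many $\pi\ne\mathrm{id}$ thus gives a strictly smaller value.

*Case $\ell=\ell'$ and $z\ne z'$.* We have
$$
L_i(\theta_i)-L_{i'}(\theta_i)=\ell^{-3}\tau_\ell(P_i-P_{i'})^2\ge9\kappa_\ell\Delta_\ell,\qquad2|a_{i'}\delta_i|\le8\kappa_\ell\Delta_\ell .
$$
So (5) is at least $\kappa_{\ell'}\Delta_{\ell'}>0$.

*Case $\ell\ne\ell'$.* Put $y=\theta_i-1/\ell'$. By (4), $|y|\ge\frac14\min\{\ell,\ell'\}^{-2}$. Since $\ell'\ge32$,
$$
L_{i'}(\theta_i)\le\theta_i^2-y^2+4|y|/\ell'^3\le\theta_i^2-y^2/2 .
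$$
Also $L_i(\theta_i)\ge\theta_i^2-4\tau_\ell^2$ and $2|a_{i'}\delta_i|\le4\Delta_\ell$. So (5) is at least
$$
\tfrac1{32}\min\{\ell,\ell'\}^{-4}-\tfrac1{64}\ell^{-4}\ge\tfrac1{64}\ell'^{-4}.
$$

In each case the positive lower bound depends only on $i'$. ∎

Decrease the $\iota_i$ so that $\iota_i\le\epsilon/10$, and define
$$
G(p)=\sup_{i,\pi}\big\{F_i(\pi p)+\iota_i\|\pi p-p^i\|\big\},\qquad\Omega_\star=\Omega_1+G .
$$
The function $G$ is symmetric, convex and Lipschitz. For $\ell_0$ large, $\|G\|_\infty\le\epsilon$. By Lemma 3.2, $\Omega_\star\in\mathfrak C$. As $\Omega_1$ and $\epsilon$ vary, these regularizers are dense in $\mathfrak C$.

The simplex has diameter $\sqrt2$, so Lemma C.3 gives $G(p^i)=F_i(p^i)$. Combining this with (3), we obtain, for all $p\in\mathcal P$,
$$
\Omega_\star(p)\ge\Omega_\star(p^i)+\langle u^i,p-p^i\rangle+\iota_i\|p-p^i\|, \tag{6}
$$
where
$$
u^i=u^0+\epsilon p^0+\frac{1+\beta}\ell\,\mathbf f+P_{k_\ell}(z)\big[\kappa_\ell\,\mathbf e+(\ell^{-3}+\beta\tau_\ell)\,\mathbf f\big]. \tag{7}
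$$
At each scale, the optimal score is thus a low-degree polynomial in $z$, although $\delta_i$ depends on the parity of $z$.

### C.3 Reduction from noisy XOR

**Proposition C.4.** *For every $j$ and all sufficiently large $T$, there is a neighborhood of $\Omega_\star$ in $\mathfrak C$ consisting of $(T,j)$-hard regularizers.*

*Proof.* Fix an even $k\ge k_0$ so large that Assumption 3.3 applies with arity $k-1$ and $K/(c(k-1))<1/j$. Put $m=\lceil T^{1/(c(k-1))}\rceil$. Implied constants may depend on $\Omega_\star$, $k$ and $j$, but not on $T$. We treat one feedback model at a time and intersect the three resulting neighborhoods.

**Step 1: choice of scale.** Let $\ell$ be the least index with $k_\ell=k$ and $8\Delta_\ell\le\Gamma(M^{-1/2})/\log^4T$. Drop the subscript $\ell$. Concavity gives $\Gamma(M^{-1/2})\ge\Gamma(1)T^{-1/2}$, so $\ell=O(\log T)$. Also $\ell\to\infty$.

Convexity of $\psi$ gives $4\kappa\Delta\le\psi(8\Delta)\le M^{-1/2}/\log^4T$. Hence
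$$
T\Delta=\Theta\big(\mathfrak r(T)/\log^4T\big),\qquad M\tau^2=O(\log^{-2}T). \tag{8}
$$

Let $\Omega\in\mathfrak C$ satisfy $\|\Omega-\Omega_\star\|_\infty<\frac12T^{-2}\min_z\iota_{(\ell,z)}$. For each $z$, choose a maximizer $\widehat p^{\,z}$ of $\langle u^{(\ell,z)},p\rangle-\Omega(p)$. By (6),
$$
\|\widehat p^{\,z}-p^{(\ell,z)}\|\le T^{-2},\qquad D_\Omega(\widehat p^{\,z},u^{(\ell,z)})=0. \tag{9}
$$

**Step 2: inputs.** Draw a uniform $k$-subset $J\subseteq[m]$ and set
$$
x(J)=2^{-k}\big(\mathbf 1\{U\subseteq J\}\big)_{U\subseteq[m],\,|U|\le K}.
$$
Then $\|x(J)\|\le1$ and $d\le(m+1)^K\le T^{1/j}$.

For $\sigma\in\{\pm1\}^m$, let $z$ count the elements of $J$ on which $\sigma=-1$. For $h\le K$, the number $\binom zh$ counts the $h$-subsets of $J$ on which $\sigma\equiv-1$. It is therefore linear in $x(J)$, with bounded coefficients. By (7), there is $W_\sigma$ with $W_\sigma x(J)=u^{(\ell,z)}$ and $\|W_\sigma\|_F=O(\sqrt d)$. This is at most $B=d$ for large $T$.

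Delete a uniform element of $J$ to obtain $I$. Let $\xi$ be $\prod_{i\in I}\sigma_i$, flipped with probability $\eta$. The product over $I$ equals the product over $J$ times the deleted sign, so
$$
\mathbb E[\xi\mid J,\sigma]=\lambda g_k(z). \tag{10}
$$
The pair $(J,\xi)$ can be generated from a noisy $(k-1)$-XOR sample by adding a uniform new index. The learner is not shown $\xi$.

**Step 3: rewards.** For $p\in V$, let $\Lambda(p)=\sum_{y\le n}p_y$. Define a reward law $\mathsf L(p)$ as follows. The label is $y$ with probability $p_y/\Lambda(p)$. Independently, each expert action $a$ is correct with probability $p_a/\Lambda(p)$, and its cost is its error indicator.

Since $p^0_1+p^0_2=p^0_N+4/Z$, these probabilities are bounded away from $0$ and $1$. They are smooth in $p$. Thus $\mathsf L(p)$ and $\mathsf L(p')$ have total variation distance $O(\|p-p'\|)$ and KL divergence $O(\|p-p'\|^2)$.

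Because $n\ge2$ and $n_e\ne1$, the function $\Lambda$ is constant along $\mathbf e$ and $\mathbf f$. In particular, moving along $\mathbf f$ changes the marginal reward laws of actions $1$ and $2$ only.

Put $\bar p=p^0+\mathbf f/\ell$. We use three i.i.d. instances.

- **Planted:** rewards follow $\mathsf L\big(\widehat p^{\,z}+\Delta(\xi-\lambda g_k(z))\mathbf e\big)$.
- **Simulated:** rewards follow $\mathsf L\big(\bar p+\Delta(\xi-\lambda\bar g_k)\mathbf e\big)$.
- **Null:** as in the simulated instance, but $\xi$ is an independent uniform sign.

By (10), the normalized mean reward in the planted instance is $\widehat p^{\,z}$. By (9), the matrix $W_\sigma$ witnesses $\mathcal M=0$.

In the null instance, the normalized mean is the constant $\bar p-\lambda\bar g_k\Delta\,\mathbf e\in V$. The set $V$ is bounded away from the boundary of $\mathcal P$, so $\Omega$ has a subgradient of norm $O(1)$ there. The feature indexed by $U=\emptyset$ realizes this constant score. So the null instance also has $\mathcal M=0$.

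**Step 4: low regret gives a test.** Suppose that a learner of size $T^j$ has regret less than $R=\mathfrak r(T)/\log^5T$ on the null instance and on every planted instance. By (8), $R=o(T\Delta)$.

Let $t^*$ be a uniform round, or the test round in the batch model. Let $\mathcal E$ be the event $a_{t^*}=N$. In the bandit model, enlarge $\mathcal E$ to include the event that actions in $\{1,2\}$ are played more than $M$ times.

In the null instance, action $N$ loses at least $\lambda\Delta$. Actions $1$ and $2$ lose at least $1/(2Z)$. In the bandit model $R=M/\log^5T$. Markov's inequality therefore gives
$$
\Pr\nolimits_{\rm null}(\mathcal E)\le\frac R{\lambda\Delta T}+\frac{2Z}{\log^5T}=o(1).
$$

Now draw $\sigma$ uniformly. At round $t^*$ we have $z=0$ with probability $2^{-k}$. On that event, every action other than $N$ loses at least $2\lambda\Delta/k-2T^{-2}\ge\lambda\Delta/k$ in the planted instance. Hence
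$$
\Pr\nolimits_{\rm planted}(\mathcal E)\ge2^{-k}-\frac{kR}{\lambda\Delta T}=2^{-k}-o(1).
$$

**Step 5: the leak is undetectable.** Condition on $\sigma$, all inputs, all signs $\xi_t$, the round $t^*$ and the learner's coins. Replace $\widehat p^{\,z}$ by $p^{(\ell,z)}$ in the planted instance. By (9), this changes the law of the whole interaction by $O(1/T)$ in total variation. The reward law becomes
$$
\mathsf L\big(\bar p+\Delta(\xi-\lambda\bar g_k)\mathbf e+\tau P_k(z)\mathbf f\big).
$$
This differs from the simulated law only by the last term.

With full information or batch data, there are $M=T$ observations, each contributing KL divergence $O(\tau^2)$.

With bandit feedback, only plays of actions $1$ and $2$ contribute. Stop the interaction before the feedback for the $(\lfloor M\rfloor+1)$-st such play. The stopped interaction determines $\mathcal E$.

In every model, the chain rule bounds the relevant divergence by $O(M\tau^2)=o(1)$. Pinsker's inequality gives
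$$
\Pr\nolimits_{\rm simulated}(\mathcal E)\ge2^{-k}-o(1).
$$

**Step 6: contradiction.** Given $T\le m^{c(k-1)}$ challenge samples $(I,\xi)$, extend each $I$ to $J$ and generate rewards by the simulated rule. This requires no knowledge of $\sigma$. A batch test input is drawn afresh. Run the learner and report whether $\mathcal E$ occurs.

Rounding sampling probabilities to accuracy $T^{-2}$ changes the outcome probability by $o(1)$. The test is then a circuit of size $\mathrm{poly}(T)=\mathrm{poly}(m)$. XOR samples produce the simulated instance, and uniform signs produce the null instance. The advantage is at least $2^{-k}-o(1)$.

All estimates are uniform over the chosen neighborhood and over learners. If such an $\Omega$ and learner existed for infinitely many $T$, Assumption 3.3 would fail. ∎

### C.4 Completion of the proof

The regularizers $\Omega_\star$ are dense, so Proposition C.4 proves part 1.

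For part 2, let $\mathcal O_j$ be the interior of the set of regularizers that are $(T,j)$-hard for some $T\ge j$. By Proposition C.4, it contains every $\Omega_\star$, so it is open and dense. The space $\mathfrak C$ is complete by Lemma 3.2. Baire's theorem shows that $\bigcap_j\mathcal O_j$ is a dense $G_\delta$ set.

Finally, $(T,j')$-hardness implies $(T,j)$-hardness for $j'\ge j$. Every member of the intersection is therefore $(T,j)$-hard for infinitely many $T$. ∎

## D Proof of the cross-entropy bound (Theorem 6.4)

Zero gap provides $W^*$ with $s_{t,a}\propto\exp((W^*x_t)_a)$ on the available actions. Thus $\pi^*_t:=\pi_t^{W^*}$ satisfies $\pi^*_t(a)=q_as_a/\langle q,s\rangle$. We omit $t$ where possible. The expectation $\mathbb E_t$ conditions on everything up to the choice of $q$.

**Step 1: estimation.** This is a standard tempered-posterior argument (Zhang, 2006). Define
$$
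\Xi_t=\mathbb E_{W\sim\mu_t}\big(\pi_t^W(a_t)/\pi_t^*(a_t)\big)^{o_t/2}.
$$
The product $\prod_t\Xi_t$ is the $\mu_1$-average of the product of these ratios.

Shrink the parameter ball toward $W^*$ by the factor $1/(BT)$. The resulting set has prior mass $(BT)^{-Nd}$. On it, $|\log(\pi_t^W/\pi_t^*)|\le4/T$. Hence
$$
\sum_t(1-\Xi_t)\le-\sum_t\log\Xi_t\le Nd\log(BT)+2. \tag{11}
$$

For $u=Wx_t$, put $\mathcal A(W)=\sum_a\sqrt{\pi^W(a)\pi^*(a)}$ and
$$
H(W)=\min_{y\in\mathbb R}\sum_aq_a\big(\sqrt{s_a}-y\exp(u_a/2)\big)^2=\langle q,s\rangle\big(1-\mathcal A(W)^2\big).
$$
Since $\Pr(a_t=a,\,o_t=1)=q_as_a$,
$$
\mathbb E_t[1-\Xi_t]=\langle q,s\rangle\,\mathbb E_{\mu_t}[1-\mathcal A(W)]\ge\tfrac12\,\mathbb E_{\mu_t}H(W). \tag{12}
$$

**Step 2: from the posterior to its mean.** A one-dimensional log-concave law has mass at least $1/\mathrm e$ on each side of its mean. Its density is at most the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).

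By Chebyshev's inequality, with probability at least $1-1/T$, every difference $\bar u_a-\bar u_b$ on every round is within $0.1$ standard deviations of its posterior mean. Each closed half-line starting at $\bar u_a-\bar u_b$ then has posterior mass at least $1/4$. The failure event adds $O(1)$ to the regret, as does sufficiently accurate approximate sampling.

Keeping only coordinates $a$ and $b$ gives $H(W)\ge h_a\big(\exp((u_a-u_b)/2)\big)$, where
$$
h_a(\rho)=\frac{q_aq_b(\sqrt{s_a}-\rho\sqrt{s_b})^2}{q_a\rho^2+q_b}.
$$
This is the squared distance from a fixed vector in the positive quadrant to a line whose angle is monotone in $\rho$. So $h_a$ is monotone on each side of its minimizer. It is therefore at least $h_a(\rho_a)$ on one side of $\rho_a$, and $\mathbb E_{\mu_t}H\ge h_a(\rho_a)/4$.

Put $\epsilon_a=\sqrt{s_a}-\rho_a\sqrt{s_b}$ and $E_t=\sum_{a\ne b}q_a\epsilon_a^2$. Since $q_a\le1/N\le q_b$ and $\rho_a\le1$, we have $h_a(\rho_a)\ge q_a\epsilon_a^2/2$. By (12),
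$$
E_t\le16N\,\mathbb E_t[1-\Xi_t]. \tag{13}
$$

**Step 3: regret of one round.** Let $a^*$ be an optimal action, with mean reward $s_*$. Put $Y=\sqrt{s_*}(\sqrt{s_*}-\sqrt{s_b})$. Using $s_*-s_a\le2\sqrt{s_*}(\sqrt{s_*}-\sqrt{s_a})$, we get
$$
\sum_aq_a(s_*-s_a)\le2Y+2\sum_{a\ne b}q_a\big((1-\rho_a)+|\epsilon_a|\big)\le2Y+\frac{2N}\zeta+2\sqrt{E_t}.
$$

If $a^*=b$, then $Y=0$. Otherwise $\epsilon_{a^*}$ is at least both $\sqrt{s_*}-\sqrt{s_b}$ and $(1-\rho_{a^*})\sqrt{s_*}$. Therefore
$$
\max\{Y^2,\ (1-\rho_{a^*})Y\}\le\epsilon_{a^*}^2\le E_t\big(N+\zeta(1-\rho_{a^*})\big).
$$
If $\zeta(1-\rho_{a^*})\le N$, this gives $Y\le\sqrt{2NE_t}$. Otherwise it gives $Y\le2\zeta E_t$. In both cases the regret of the round is $O(N/\zeta+\zeta E_t)$.

Summing over rounds and using (11) and (13) yields
$$
R(T)=O\Big(\frac{NT}\zeta+\zeta N^2d\log(2BT)\Big).
$$
The stated choice of $\zeta$ completes the proof. ∎
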